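# Approximate Realization of Arbitrary Dynamics in Active One-Ports and Synchronized Nonlinear Circuits with a Single Passive Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed nonlinear one-port is shown to reproduce any smooth flow on any closed manifold, to any accuracy in the $C^1$ sense, when it is terminated in a suitable passive linear $RLC$ load. The one-port must have a stable response to some sinusoidal voltage at which: i) the delivered power is positive and has positive derivative with respect to the amplitude; and ii) the incremental admittance has nonzero derivative with respect to the amplitude. The flow appears on a locally attracting invariant manifold, slowed down and accompanied by neutral phase variables, and it can be read from the powers of weak sidebands of the port voltage. Every smooth one-port that has unique stable sinusoidal responses and can deliver positive but bounded power meets the conditions. We apply the result to identical self-starting circuits with odd, piecewise-analytic nonlinearities that feed a common load through identical lossy lines. If the lines satisfy the known small-gain synchronization condition, the circuits synchronize globally for every load, and the load alone can impose any dynamics, in the above sense, on the synchronized motion. Dead-zone oscillators and Chua's circuits are covered.

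## I. Introduction

Synchronization conditions for coupled nonlinear circuits guarantee that voltage differences decay, but they do not determine the common voltage that remains. In applications such as parallel inverters controlled as oscillators, this voltage is the output of the system. Dhople, Johnson, Dörfler, and Hamadeh [1] derived small-gain conditions for global synchronization over passive linear time-invariant (LTI) networks; see also [2], [3]. For circuits feeding a common load, their condition involves neither the load nor the number of circuits. They list the regulation of the asymptotic synchronized dynamics as a problem for future work. This paper asks which synchronized dynamics a passive load can produce when the circuits and lines are given.

The answer is that, up to approximation, it can produce all of them. Given a smooth flow on a closed manifold, we construct a passive load for which the network has a locally attracting invariant manifold. On this manifold the powers of certain spectral lines of the load voltage follow a slowed copy of the flow, with an arbitrarily small $C^1$ error per unit of slow time. Theorem 2 proves this for self-starting circuits with a strictly proper impedance and an odd, piecewise-analytic nonlinearity, connected by identical lossy lines that satisfy the condition of [1]. In particular, no such oscillator design ensures convergence to a stable limit cycle, even from almost all initial states, for all passive loads.

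Theorem 2 follows from a result on general nonlinear one-ports, Theorem 1, whose hypotheses concern only the response to sinusoids of one frequency near one amplitude. This result is a strong converse to Chua's principle that complexity requires local activity [4], [5]. A smooth one-port with a stable, locally active short-circuit equilibrium is universal under passive loading, provided that its describing function at an active frequency is not constant near zero amplitude (Corollary 1).

It has been known since Smale [6] that dissipative coupling can destabilize stable cells. Nijholt, Pereira, Queiroz, and Turaev [7] give conditions under which diffusive coupling creates chaos, and they show that the Taylor coefficients of the center-manifold reduction of suitable networks are unrestricted. Our notion of universality is adapted from the method of realization of vector fields of Poláčik [8] and of Vakulenko and coauthors [9], [10]. In these realization results one chooses the nonlinearity, or the couplings among many nonlinear variables. Herrero *et al.* [11] design the linear part of a system with one nonlinearity to produce many Hopf bifurcations, without a passivity constraint. In the opposite direction, [12] gives conditions under which negative-resistance circuits have only simple attractors. In the present work the active device is fixed, it is accessible through one pair of terminals, and everything attached to it is linear and passive.

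The construction uses envelope equations for oscillators with resonant loads, in the manner of Kurokawa [13], and the Manley–Rowe relations [14]. The idea of programming a system through quadratic mode interactions also appears in Tao's work on fluids [15]. We add two ingredients. Passive resonators can assign arbitrary complex coefficients to the three-wave interactions among the sidebands of a carrier, and such three-wave systems approximate every flow.

Section II collects notation and the invariant-manifold results that we use. Section III describes the circuit models. Section IV defines universality and treats three-wave systems. One-ports and synchronized networks are addressed in Sections V and VI, respectively. Section VII gives examples, and Section VIII discusses limitations. Two lemmas are proved in the Appendix.

## II. Notation and Preliminaries

Let $\mathrm j=\sqrt{-1}$. Smooth means $C^\infty$, and a closed manifold is compact and without boundary. Integrals over the torus $\mathbb T^d$ use the normalized measure. For $n\in\mathbb Z^m$, write $|n|=\sum_l|n_l|$ and $[n]=(|n_1|,\dots,|n_m|)$. For a complex rational function $\psi$, let $\psi^\dagger(s)=\overline{\psi(\bar s)}$.

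A *passive load* is a positive-real rational impedance. Every such function is the impedance of a finite $RLC$ network without transformers [16]. We identify a load with its impedance, and its state is that of a minimal realization.

A closed $C^1$ manifold $\mathcal K$, invariant under a $C^1$ flow $\Phi^t$, is *normally attracting* if there are constants $C$ and $\alpha>\beta>0$ such that, for $t\ge0$,

$$\|D\Phi^t\|_{\rm normal}\le Ce^{-\alpha t},\qquad \|D\Phi^{-t}|_{T\mathcal K}\|\le Ce^{\beta t}.\tag{1}$$

The first norm is that of the map induced on tangent vectors modulo $T\mathcal K$. The definition for maps is the same. We use three standard facts.

**(F1) Persistence** [17], [18, Thm. 4.1]. A normally attracting manifold is asymptotically stable. For a map that is $C^1$-close to $\Phi^T$, $T>0$, the largest invariant set in a fixed neighborhood of $\mathcal K$ is a normally attracting manifold with nearly the same exponents. It is the image of an embedding of $\mathcal K$ that tends to the inclusion in $C^1$ as the perturbation vanishes. A normally attracting compact graph with boundary persists in the same way as a locally invariant graph, after the perturbation is cut off near the boundary.

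**(F2) Slow manifolds** [19]. Consider a smooth system $\dot x=\delta F(x,\zeta,\delta)$, $\dot\zeta=G(x,\zeta,\delta)$. Suppose that, for $x$ in a compact domain, $G(x,Z(x),0)=0$ with $Z$ smooth, and $\partial_\zeta G$ is Hurwitz there. For small $\delta>0$ there is a locally invariant graph that tends to the graph of $Z$ in $C^1$ and attracts at a rate independent of $\delta$. In the time $\delta t$, the vector field on it tends in $C^1$ to the *reduced field* $F(x,Z(x),0)$.

**(F3) Averaging** [20]. Let $R_\theta$ be a unitary torus action in which $e^{Jt}$ is a dense subgroup. Let $F_\nu\to F$ in $C^1$ on a compact torus-invariant domain as $\nu\downarrow0$, and let $\Phi_\nu^t$ be the flow of $\dot\xi=J\xi+\nu F_\nu(\xi)$. Then $e^{-Jt/\nu}\Phi_\nu^{t/\nu}$ tends in $C^1$ to the time-$t$ map of the field $\int R_\theta^{-1}F(R_\theta\xi)\,d\theta$. The convergence is uniform for bounded $t$ on compact families of averaged trajectories in the interior of the domain. (Apply the averaging theorem to the equation and then to its variational equation.)

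A *target* is a closed smooth submanifold $M\subset(0,\infty)^m$ with a smooth vector field $f$, whose flow is denoted by $\varphi^t$. Every closed manifold embeds in such an orthant.

A system with a continuous $\mathbb R^m$-valued readout $u$ *follows $f$ within $\varepsilon$* if it has a normally attracting manifold $\mathcal K$, a $C^1$ diffeomorphism $e:M\to\mathcal K$, and a time unit $T>0$ such that

$$\sup_{0\le t\le1}d_{C^1}\big(e^{-1}\Phi^{tT}e,\ \varphi^t\big)<\varepsilon,\qquad \sup_{x\in M}|u(e(x))-x|<\varepsilon.\tag{2}$$

**Lemma 1.** *For smooth systems, following $f$ within $\varepsilon$ is preserved by sufficiently $C^1$-small changes of the vector field near $\mathcal K$. For small $\delta$ it also passes from the reduced field in (F2) to the full system, with any continuous readout that extends the given one from the graph of $Z$.*

*Proof.* The first claim follows from (F1), since the inequalities (2) are strict. For the second, apply the first claim on the slow manifold. The added normal directions contract at a fixed rate, whereas the tangential exponent is $O(\delta)$. ∎

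## III. Nonlinear One-Ports and Networks of Coupled Circuits

### A. One-Port Model

Let $V$ be the port voltage and $I$ the current entering the one-port. We consider finite-dimensional models

$$\dot w=X(w,V)-E\,g(c^{\mathrm T}w),\qquad I=\Psi(w,V).\tag{3}$$

Here $X$ and $\Psi$ are smooth, and $E$ and $c$ are constant vectors. The function $g$ is continuous and has finitely many breakpoints, between which it is smooth up to the endpoints. The case $E=0$ is a general *smooth one-port*. The last term is included to cover piecewise-linear resistors.

Fix $\omega>0$. An amplitude $r>0$ is *regular* if the voltage $r\cos\omega t$ has a $2\pi/\omega$-periodic response along which $c^{\mathrm T}w$ meets breakpoints only with nonzero speed, and whose Floquet multipliers lie in the open unit disc.

Near such a response the flow is $C^1$, because the vector field is Lipschitz and trajectories spend zero time at breakpoints. Between two instants at which the response is off the breakpoints, the solution map is smooth, being a composition of smooth flows and transversal hitting maps. The response therefore continues smoothly to nearby amplitudes.

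Write the first harmonic of $I$ as $\operatorname{Re}(r\,y(r)e^{\mathrm j\omega t})$. We call $y$ the *describing function*, and

$$p(r):=y(r)+\tfrac12ry'(r)=\frac{(r^2y)'}{2r}\tag{4}$$

the *incremental admittance*. The average power delivered by the one-port satisfies

$$\mathcal P(r)=-\tfrac12r^2\operatorname{Re}y(r),\qquad \mathcal P'(r)=-r\operatorname{Re}p(r).\tag{5}$$

### B. Electrical Network Model

We use the star network of [1, Sec. VII-B]. Each of $N$ identical circuits consists of a passive impedance $z_{\rm osc}$ in parallel with a current source $-g(v)$, where $\sigma:=\sup|g'|<\infty$. Each is joined by a line $z_{\rm net}=R_{\rm net}+sL_{\rm net}$ to a common node with voltage $V$, which is grounded through $z_{\rm load}$. The synchronization condition of [1] for this network is

$$\left\|\frac{z_{\rm osc}z_{\rm net}}{z_{\rm osc}+z_{\rm net}}\right\|_\infty\sigma<1.\tag{6}$$

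We make the following assumptions.

- **(A1)** The impedance $z_{\rm osc}$ is rational, positive real, nonzero, and strictly proper. Also $R_{\rm net}>0$ and $L_{\rm net}\ge0$.
- **(A2)** The function $g$ is continuous, odd, and not linear. It has finitely many breakpoints, none at $0$, and is analytic between them up to the endpoints.
- **(A3)** The circuit is self-starting: $z_{\rm osc}^{-1}(s)+g'(0)$ has a zero with $\operatorname{Re}s>0$.

## IV. Problem Statement and Three-Wave Systems

### A. Universality

A system with an accessible port is *universal at $\omega$* if, for every target $(M,f)$ and every $\varepsilon>0$, there is a passive load for which the loaded system has a normally attracting manifold $\mathcal K$ with the following properties.

**(U1)** There are a time unit $T$, a flat torus $\mathbb T$ of dimension $m+1$, and a $C^1$ diffeomorphism $e:M\times\mathbb T\to\mathcal K$ such that

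$$d_{C^1}\big(e^{-1}\Phi^{tT}e,\ \varphi^t\times\mathrm{id}\big)<\varepsilon,\qquad 0\le t\le1.$$

**(U2)** The port voltage is a finite sum of tones, $V=\operatorname{Re}\sum_na_n$, where each $a_n$ is a complex-valued linear function of the load state. There are distinct frequencies $\omega_n$ within $\varepsilon$ of $\omega$, with least spacing $\Delta$, and a scale $\delta>0$, such that $|\dot a_n-\mathrm j\omega_na_n|<\varepsilon\delta\Delta$ on $\mathcal K$. For $m$ of the tones,

$$\big|\delta^{-2}(|a_1|^2,\dots,|a_m|^2)-x\big|<\varepsilon\quad\text{at every point }e(x,\theta).$$

The torus carries the phases of the tones. Its metric will be a small multiple of the standard one, so (U1) controls derivatives in the phase directions but does not prescribe the values of the phases. Since $\mathcal K$ is invariant, the estimates hold on every time window of length $T$.

### B. Realization by Three-Wave Systems

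We first reduce the target to polynomial equations for $m$ powers.

**Lemma 2.** *For every target and every $\varepsilon>0$, there are real polynomials $P_l$ such that*

$$\dot u_l=u_lP_l(u),\qquad l=1,\dots,m,\tag{7}$$

*follows $f$ within $\varepsilon$ in the open orthant, with readout $u$.*

*Proof.* Let $\pi$ be the nearest-point projection onto $M$. The field $f(\pi(u))-\Lambda(u-\pi(u))$ restricts to $f$ on $M$. Its second term multiplies the normal derivative of the flow by $e^{-\Lambda t}$, so $M$ is normally attracting for large $\Lambda$. Divide the $l$th component by $u_l$, approximate the result by a polynomial in $C^1$ near $M$, and apply Lemma 1. ∎

For an integer $D\ge2$, let $S=\{n\in\mathbb Z^m:1\le|n|\le D\}$. Let $S_+$ consist of those $n\in S$ whose first nonzero entry is positive. For $b=(b_n)_{n\in S_+}$, put $b_{-n}=\bar b_n$ and

$$Q_n(b)=\frac12\sum_{\substack{n',n''\in S\\ n'+n''=n}}b_{n'}b_{n''}.$$

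A *three-wave system* has the form

$$\dot b_n=\lambda_nb_n+c_nQ_n(b),\qquad n\in S_+,\tag{8}$$

with $\lambda_n\in\mathbb C$ and $c_n\in\mathbb C\setminus\{0\}$. We use the subscript $l$ in place of $n$ when $n$ is the $l$th unit vector.

System (8) commutes with the action $b_n\mapsto e^{\mathrm jn\cdot\theta}b_n$ of $\mathbb T^m$. Where $b_1,\dots,b_m\ne0$, the action is free, and the quotient is represented by the slice $b_1,\dots,b_m>0$.

**Lemma 3.** *For every target and every $\varepsilon>0$, there is a three-wave system whose quotient follows $f$ within $\varepsilon$, with readout $u_l=|b_l|^2$.*

*Proof.* Take (7) from Lemma 2 and choose $D\ge2$ with $\deg P_l\le D-1$. For small $\mu,\tau>0$ and real numbers $h_n$ to be chosen, consider

$$\begin{aligned}\dot b_l&=\tfrac12P_l(0)b_l-\tfrac{\mathrm j}2\mu^{2-2D}Q_l(b),&&l=1,\dots,m,\\ \tau\dot b_n&=-b_n+H_nQ_n(b),&&n\in S_+,\ |n|\ge2,\end{aligned}\tag{9}$$

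where $H_n=\mu+\mathrm j\mu^{2D+2-2|n|}h_n$. For fixed $\mu$, the quotient of (9) has the form (F2) in the time $t/\tau$, with small parameter $\tau$ and slow variable $u$. We compute its reduced field on a compact subset of the open orthant.

Put $b_l=\sqrt{u_l}$ and $b_n=\mu^{|n|-1}\hat b_n$. The equations $b_n=H_nQ_n$ become

$$\hat b_n=\frac{H_n}{2\mu}\sum_{n'+n''=n}\mu^{|n'|+|n''|-|n|}\,\hat b_{n'}\hat b_{n''},\qquad |n|\ge2.$$

These equations are polynomial in $\mu$. At $\mu=0$ we have $H_n/\mu=1$, and only terms with $[n']+[n'']=[n]$ remain. The equations are then a recursion in $|n|$ with positive coefficients. Their solution is $\hat b_n=q_nu^{[n]/2}$, where $q_n>0$ does not depend on the $h_n$.

The Jacobian of the recursion is triangular with unit diagonal, so the solution continues smoothly to small $\mu$. Along it,

$$|Q_n|^2=\mu^{2|n|-4}\big(q_n^2u^{[n]}+O(\mu)\big),\qquad|n|\ge2,\tag{10}$$

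with error bounded in $C^1$. The Jacobian of the fast equations in the unscaled variables is $-\mathrm{id}+O(\mu)$, which is Hurwitz.

Next let $B(\theta)=\sum_{n\in S}b_ne^{\mathrm jn\cdot\theta}$. Since $Q_n$ is the $n$th Fourier coefficient of $B^2/2$, the identity $\int B^2\,\partial B/\partial\theta_l\,d\theta=0$ gives the Manley–Rowe relation

$$\sum_{n\in S_+}n_l\operatorname{Im}(\bar b_nQ_n)=0.$$

For $|n|\ge2$, the equation $b_n=H_nQ_n$ gives $\operatorname{Im}(\bar b_nQ_n)=-(\operatorname{Im}H_n)|Q_n|^2$. By (9) and (10), the reduced field is therefore

$$\begin{aligned}\dot u_l&=P_l(0)u_l+\mu^{2-2D}\operatorname{Im}(\bar b_lQ_l)\\&=P_l(0)u_l+\sum_{n\in S_+,\ |n|\ge2}n_lh_nq_n^2u^{[n]}+O(\mu).\end{aligned}\tag{11}$$

Fix a nonnegative multi-index $k$ with $2\le|k|\le D$. The monomial $u^k$ occurs in $u_lP_l(u)$ only if $k_l>0$. The vectors $n\in S_+$ with $[n]=k$ give all sign patterns of $k$ up to an overall sign, so they span the coordinate subspace indexed by $\{l:k_l>0\}$. Hence the $h_n$ can be chosen so that (11) equals (7) up to $O(\mu)$ in $C^1$. Choose $\mu$ and then $\tau$ small, and apply Lemma 1 twice. ∎

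## V. Universality of Active One-Ports

This section shows that a passive load can make a given one-port implement any three-wave system.

### A. Response to Several Tones and Design of the Resonators

For $\Omega\in\mathbb R^m$ and $n\in S_+\cup\{0\}$, let $\omega_n=\omega+n\cdot\Omega$. Consider the drive

$$V=\operatorname{Re}\sum_na_n,\qquad\dot a_n=\mathrm j\omega_na_n,$$

with *carrier* $a_0$ and *sidebands* $a_+=(a_n)_{n\in S_+}$. A point $\theta=(\theta_0,\theta')\in\mathbb T^{m+1}$ acts by $(R_\theta a)_n=e^{\mathrm j(\theta_0+n\cdot\theta')}a_n$.

**Lemma 4.** *Let $r$ be regular. For small $\Omega$ there is a $C^1$ map $W$, defined on a fixed torus-invariant neighborhood of $\{|a_0|=r,\ a_+=0\}$, such that $w=W(a(t))$ is a uniformly exponentially stable response. The current phasors*

$$I_n(a)=2\int\Psi\Big(W(R_\theta a),\operatorname{Re}\sum_{n'}(R_\theta a)_{n'}\Big)e^{-\mathrm j(\theta_0+n\cdot\theta')}d\theta\tag{12}$$

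*are equivariant and smooth in $(a,\Omega)$. For $a_0=r+\rho$ with $\rho$ real, and $n\in S_+$,*

$$\begin{aligned}I_0&=y(a_0)a_0+O(|a_+|^2),\\ I_n&=p_na_n+Q_n^\Omega(a_+)+O(|\rho||a_+|+|a_+|^3).\end{aligned}\tag{13}$$

*Here $Q_n^\Omega$ is quadratic in $(a_+,\bar a_+)$. As $\Omega\to0$, we have $p_n\to p(r)$ and $Q_n^\Omega\to\frac12p'(r)Q_n$.*

The next lemma supplies the resonators. It shows that an arbitrarily small margin of passivity allows the slope of a stable resonance to point in any complex direction.

**Lemma 5.** *Let $\kappa>0$, $K\in\mathbb C$, and $\gamma\in\mathbb C\setminus\{0\}$, with $K=0$ or $\operatorname{Re}(\bar K\gamma)>0$. There is a function*

$$\psi(s)=k_\infty s+\sum_{i=1}^L\frac{k_is}{s+\tau_i},$$

*with $k_\infty>0$, nonzero $k_i\in\mathbb C$, and distinct $\tau_i>0$, such that:*

1. *$\psi'(0)$ is as close to $\gamma$ as desired;*
2. *$\operatorname{Re}\psi(s)\ge-\kappa$ for $\operatorname{Re}s\ge0$;*
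3. *$\chi:=(\psi+K)(\psi^\dagger+\bar K)-|K|^2$ has no zero in $\operatorname{Re}s\ge0$ other than $s=0$.*

Both lemmas are proved in the Appendix.

### B. Sufficient Condition for Universality

**Theorem 1.** *Suppose that the one-port (3) has a regular amplitude $r$ at frequency $\omega$ with*

$$\mathcal P(r)>0,\qquad\mathcal P'(r)>0,\qquad p'(r)\ne0.\tag{14}$$

*Then it is universal at $\omega$. The load can moreover be chosen so that the exponent $\beta$ in (1) is arbitrarily small.*

The first inequality allows a passive resonator to sustain the carrier. The second does the same for the sidebands, and the third makes the sidebands interact.

*Proof.* Conditions (14) are open in $r$. If $y'$ vanished on an interval, then so would $p'$. After moving $r$ slightly, we may therefore assume $K:=ry'(r)/2\ne0$. By (5),

$$\kappa:=\tfrac12\min\{-\operatorname{Re}y(r),\,-\operatorname{Re}p(r)\}>0.$$

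Fix a target and $\varepsilon$, and take a system (8) from Lemma 3. We will choose, in this order, filters $\psi_n$, the offsets $\Omega$, the sideband scale $\delta$, and a bandwidth $\nu$.

*Step 1: The load.* Obtain $\psi_0$ from Lemma 5 with the above $K$ and $\gamma=K$, so that $\operatorname{Re}(\bar K\psi_0'(0))>0$. For $n\in S_+$, obtain $\psi_n$ from the case $K=0$ of that lemma, with $\gamma_n:=\psi_n'(0)$ close to $-p'(r)/(2c_n)$. Define

$$\eta_n=\psi_n+d_n,\qquad d_0=-y(r),\qquad d_n=-p_n-\delta\lambda_n\gamma_n\quad(n\in S_+).$$

For small $\Omega$ and $\delta$, every $\eta_n$ has real part at least $\kappa/2$ in the closed right half-plane. Hence

$$z(s)=\sum_{n\in S_+\cup\{0\}}\left[\frac1{\eta_n\big((s-\mathrm j\omega_n)/\nu\big)}+\frac1{\eta_n^\dagger\big((s+\mathrm j\omega_n)/\nu\big)}\right]\tag{15}$$

is a positive-real rational function for every $\nu>0$. This is the load. We take $\omega,\Omega_1,\dots,\Omega_m$ rationally independent.

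Let $(A_n,B_n,C_n)$ be a minimal complex realization of $1/\psi_n$. The current entering the load is $-I$, so the load is described by

$$\begin{aligned}\dot\xi_n&=\mathrm j\omega_n\xi_n+\nu\big(A_n\xi_n-B_n(2I+d_na_n)\big),\\ a_n&=C_n\xi_n,\qquad V=\operatorname{Re}\sum_na_n.\end{aligned}\tag{16}$$

This realization is minimal for small $\nu$, since the terms of (15) then have disjoint sets of poles. We first study the *envelope system*

$$\dot\xi_n=A_n\xi_n-B_n\big(I_n(a)+d_na_n\big).\tag{17}$$

It is equivariant under $\mathbb T^{m+1}$, which acts on $\xi_n$ as it does on $a_n$.

*Step 2: The carrier.* When the sideband states vanish, (17) has a circle of equilibria through the point $\xi_0^*\in\ker A_0$ with $C_0\xi_0^*=r$. The linearization of $I_0+d_0a_0$ there sends a variation $\tilde a_0$ to $K(\tilde a_0+\overline{\tilde a_0})$.

Treat the variation and its conjugate as independent variables. The characteristic polynomial of the linearized carrier equation is the product of the numerators of $\psi_0$ and $\psi_0^\dagger$ with

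$$1+K/\psi_0+\bar K/\psi_0^\dagger.$$

Up to a constant, this product is $\chi(s)\prod_i(s+\tau_i)^2$. Its zero at the origin is simple, because $\chi'(0)=2\operatorname{Re}(\bar K\psi_0'(0))>0$. By Lemma 5, its other zeros have negative real parts. Thus the linearization is Hurwitz modulo the carrier phase.

*Step 3: The sidebands.* By Lemma 5, for $n\in S_+$ the function $1/\psi_n$ has a simple pole at $0$, with residue $1/\gamma_n$, and its other poles are stable. Choose coordinates in which

$$A_n=\operatorname{diag}(0,A_n^{\rm s}),\qquad C_n=(1,C_n^{\rm s}),$$

with $A_n^{\rm s}$ Hurwitz and the first entry of $B_n$ equal to $1/\gamma_n$. Remove the common phase so that $a_0>0$, and write

$$\xi_0=\xi_0^*+\delta\zeta_0,\qquad\xi_n=\delta(b_n,\zeta_n).$$

By (13), the removed phase moves at speed $O(\delta|\zeta|+\delta^2)$. The term $p_na_n$ in (13) is canceled by the corresponding term of $d_na_n$. On bounded sets, (17) therefore becomes

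$$\begin{aligned}\dot b_n&=\delta\big(\lambda_nb_n-\gamma_n^{-1}Q_n^\Omega(b)+O(|\zeta|+\delta)\big),\\ \dot\zeta&=A^{\rm s}\zeta+O(\delta).\end{aligned}\tag{18}$$

The right sides are smooth in all variables, including $\delta$. The matrix $A^{\rm s}$ is Hurwitz: it is block diagonal, with blocks $A_n^{\rm s}$ and the matrix from Step 2.

The phases of $b_1,\dots,b_m$ move at speed $O(\delta)$, so the quotient of (18) by $\mathbb T^m$ still has the form (F2). Its reduced field tends to the quotient of (8) as $\gamma_n\to-p'(r)/(2c_n)$ and $\Omega\to0$. By Lemma 1, we can fix the $\psi_n$, then $\Omega$, and then $\delta$, so that the quotient of (17) by $\mathbb T^{m+1}$ follows $f$ within $\varepsilon$. The readout is

$$u_l=|b_l+C_l^{\rm s}\zeta_l|^2=|a_l|^2/\delta^2.$$

Let $\mathcal K_0$ be the preimage of the resulting manifold in the state space of (17). The $m+1$ removed phases identify it with $M\times\mathbb T^{m+1}$. In these coordinates the flow $\bar\Phi^t$ of (17) is

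$$(x,\theta)\mapsto\Big(\tilde\varphi^t(x),\ \theta+\int_0^t\vartheta(\tilde\varphi^s(x))\,ds\Big),\tag{19}$$

where $\vartheta$ is $C^1$. For a time unit $T_0$, the maps $\tilde\varphi^{tT_0}$ and $\varphi^t$ satisfy the first inequality of (2). The derivative of the integral in (19) grows at most like $e^{\beta|t|}$ in backward time, so $\mathcal K_0$ is normally attracting.

*Step 4: The loaded one-port.* Consider (3) together with (16). At $\nu=0$, the graph $w=W(a)$ over a compact torus-invariant neighborhood of $\mathcal K_0$ is invariant. It is normally attracting, since the responses are exponentially stable and the motion of $\xi$ is a rotation. By (F1) it persists as a $C^1$-close graph, on which

$$\dot\xi=J\xi+\nu F_\nu(\xi),\qquad (J\xi)_n=\mathrm j\omega_n\xi_n,$$

with $F_\nu\to F_0$ in $C^1$. By (12), the torus average of $F_0$ is the field (17). Rational independence and (F3) give

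$$\Phi_\nu^{t/\nu}=e^{Jt/\nu}\big(\bar\Phi^t+o(1)\big)\quad\text{in }C^1\text{ near }\mathcal K_0,\qquad0\le t\le T_0.\tag{20}$$

The maps $R_\theta\bar\Phi^{T_0}$ form a compact family. Each has $\mathcal K_0$ as a normally attracting manifold, because $R_\theta$ is an isometry that preserves $\mathcal K_0$ and commutes with $\bar\Phi^t$. Thus (F1) applies uniformly in $\theta$. With $T=T_0/\nu$, the map $\Phi_\nu^T$ has a normally attracting manifold $\mathcal K$ that tends to $\mathcal K_0$ in $C^1$.

For small $|t|$, the set $\Phi_\nu^t\mathcal K$ is invariant under the same map and lies in the same neighborhood, so it is contained in $\mathcal K$. Hence $\mathcal K$ is invariant under the flow. Its tangential exponent is $O(\nu)$, while the graph attracts at a fixed rate. Therefore $\mathcal K$ is normally attracting in the full state space, with $\beta=O(\nu)$.

By (20), the flow on $\mathcal K$ differs by $o(1)$ in $C^1$ from (19) composed with a translation of the torus. Scale the metric of the torus so that its diameter, and the $x$-derivative of the integral in (19) for $0\le t\le T_0$, are as small as required. This scaling does not depend on $\nu$, so (U1) holds for small $\nu$. Finally, (U2) follows from the readout of Step 3 and from $\dot a_n-\mathrm j\omega_na_n=O(\nu)$. ∎

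### C. Identifying One-Ports that Satisfy the Condition

**Lemma 6.** *Suppose that the amplitudes in $(r_*,r_1)$, $r_*\ge0$, are regular along a smooth branch of responses. Suppose also that $y(r)\to y_*$ and $ry'(r)\to0$ as $r\downarrow r_*$, with $\operatorname{Re}y_*<0$. If $y$ is not constant on any interval $(r_*,r_2)$, then (14) holds at some amplitude.*

*Proof.* Both $y$ and $p$ tend to $y_*$, so the two inequalities hold on some interval $(r_*,r_2)$. If $p'$ vanished throughout it, then $p=y_*$ there. By (4), $r^2(y-y_*)$ would be constant, and hence zero. ∎

**Corollary 1.** *A smooth one-port is universal at $\omega$ in each of the following cases.*

1. *For every $r\ge0$, the voltage $r\cos\omega t$ has a unique $2\pi/\omega$-periodic response, this response is exponentially stable, and $0<\sup_r\mathcal P(r)<\infty$.*
2. *At $V=0$ there is an exponentially stable equilibrium whose small-signal admittance has negative real part at $\mathrm j\omega$, and the describing function of the nearby responses is not constant on any interval $(0,r_2)$.*

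*Proof.* In the first case $\mathcal P$ is smooth and $\mathcal P(0)=0$, so the open set $\{\mathcal P>0,\ \mathcal P'>0\}$ is nonempty. Suppose that $p$ is constant on one of its components. By (5), both $\mathcal P$ and $\mathcal P'$ increase on that component. It is therefore unbounded, and so is $\mathcal P$, which is a contradiction. Thus (14) holds somewhere.

In the second case $ry(r)$ is smooth through $r=0$, vanishes there, and has the small-signal admittance as its derivative. Lemma 6 applies with $r_*=0$. ∎

**Corollary 2.** *For every universal system and every integer $k\ge1$, some passive load produces $k$ disjoint, asymptotically stable, closed invariant manifolds on which every trajectory has at least $k$ positive Lyapunov exponents.*

*Proof.* Let the target be $k$ disjoint copies of the suspension of a hyperbolic toral automorphism with $k$ expanding directions. In an adapted metric, $\varphi^1\times\mathrm{id}$ maps a cone field around these directions strictly into itself and expands it uniformly. The margins do not depend on the flat torus. By (U1), the same holds for $e^{-1}\Phi^Te$ when $\varepsilon$ is small. The components of $\mathcal K$ are the required manifolds. ∎

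## VI. Universality of the Synchronized Dynamics

We return to the network of Section III-B, whose accessible port is the common node.

**Theorem 2.** *Suppose that the circuits and lines satisfy (A1)–(A3) and (6). For every $N$ and every passive load, the terminal voltages synchronize exponentially from all initial conditions. There is a nonempty open set of frequencies, independent of $N$, at which the network is universal. The manifold $\mathcal K$ lies in the synchronous subspace and is normally attracting in the state space of the whole network.*

The synchronization claim is the result of [1], [2] in exponential form. We include its proof because we need the contraction estimate.

*Proof. Step 1: Contraction.* One circuit with its line is a one-port

$$\dot w=Aw+BV-Eg(v),\qquad v=c^{\mathrm T}w.$$

Here $w$ consists of a minimal state of $z_{\rm osc}$ and, if $L_{\rm net}>0$, the line current. The eigenvalues of $A$ are the zeros of $z_{\rm osc}+z_{\rm net}$, so $A$ is Hurwitz by (A1). The transfer function in (6) is $c^{\mathrm T}(s-A)^{-1}E$. The strict bounded real lemma [21] gives $P\succ0$ with

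$$A^{\mathrm T}P+PA+PEE^{\mathrm T}P+\sigma^2cc^{\mathrm T}\prec0.$$

Therefore the systems

$$\dot{\tilde w}=(A-k(t)Ec^{\mathrm T})\tilde w,\qquad|k(t)|\le\sigma,\tag{21}$$

are exponentially stable with a common rate. The difference of two solutions with the same $V$ satisfies (21), which proves synchronization. It also follows that $r\cos\omega t$ has a unique periodic response $w_r$, which is exponentially stable and is Lipschitz in $r$ in the supremum norm. Write $v_r=c^{\mathrm T}w_r$.

*Step 2: An active band.* Define

$$\tilde g(v)=g(v)-g'(0)v,\qquad z_{\rm lin}=\big(z_{\rm osc}^{-1}+g'(0)+z_{\rm net}^{-1}\big)^{-1},$$

$$h=z_{\rm lin}/z_{\rm net},\qquad y_{\rm lin}=(1-h)/z_{\rm net}.$$

The three transfer functions are stable and proper, by (21) with $k=g'(0)$. Periodic responses satisfy

$$v=hV-z_{\rm lin}\,\tilde g(v),\qquad I=y_{\rm lin}V+h\,\tilde g(v).\tag{22}$$

At the zero in (A3) we have $h=1$ and $y_{\rm lin}=0$. Since $h(\infty)=0$, the function $y_{\rm lin}$ is not identically zero. By the minimum principle, $\operatorname{Re}y_{\rm lin}(\mathrm j\omega)<0$ on a nonempty open set of positive frequencies. Remove the finitely many zeros of $h(\mathrm j\omega)$ from this set, and fix any remaining $\omega$.

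*Step 3: The onset of nonlinearity.* Let $[-v_*,v_*]$ be the largest interval about $0$ on which $\tilde g$ vanishes, and put $r_*=v_*/|h(\mathrm j\omega)|$. By (A2), $v_*$ is finite, and $\tilde g$ has one strict sign immediately to its right. Let $G(r)$ be the first-harmonic phasor of $\tilde g(v_r)$. By (22),

$$y(r)=y_{\rm lin}(\mathrm j\omega)+h(\mathrm j\omega)G(r)/r.\tag{23}$$

We claim that every $r$ slightly above $r_*$ is regular and has $G(r)\ne0$.

Suppose first that $v_*=0$. Small responses meet no breakpoint. We have $\tilde g(v)=g_kv^k+O(v^{k+1})$ with $g_k\ne0$ and $k\ge3$ odd. By (22), $v_r/r$ tends uniformly to a nonzero sinusoid. Hence $G(r)/r^k$ has a nonzero limit.

Suppose next that $v_*>0$. As $r\downarrow r_*$, the function $v_r$ tends uniformly to the sinusoid $v_{r_*}$ of amplitude $v_*$. The state equation gives

$$\dot v_r=q_r-c^{\mathrm T}E\,\tilde g(v_r),$$

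where $q_r$ is linear in $(w_r,V)$ and tends to $\dot v_{r_*}$ in $C^1$. At a critical point of $v_r$, the function $\tilde g(v_r)$ has zero derivative, because $\tilde g$ is Lipschitz. Thus $\ddot v_r=\dot q_r<0$ at every critical point in a fixed interval about the positive peak of $v_{r_*}$. It follows that the maximum is the only critical point in that interval.

Oddness and uniqueness give $v_r(t+\pi/\omega)=-v_r(t)$. The maximum exceeds $v_*$, for otherwise $\tilde g(v_r)=0$, and (22) would make $v_r$ a sinusoid of amplitude $r|h(\mathrm j\omega)|>v_*$. The levels $\pm v_*$ are therefore crossed with nonzero speed, and no other breakpoint is reached. So $r$ is regular. Moreover, $\tilde g(v_r)v_{r_*}$ has one sign and is not identically zero, which gives $G(r)\ne0$. This proves the claim.

The derivative $G'(r)$ is the first-harmonic phasor of $\tilde g'(v_r)\,\partial_rv_r$. Both factors are bounded, and the first tends to zero almost everywhere as $r\downarrow r_*$. Hence $G'(r)\to0$. Since $G(r_*)=0$, also $G(r)/r\to0$. By (23), Lemma 6 applies with $y_*=y_{\rm lin}(\mathrm j\omega)$, and so does Theorem 1.

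*Step 4: The network.* Take the load $z$ from Theorem 1 and set $z_{\rm load}=z/N$. On the synchronous subspace, the network is exactly the one-port loaded by $z$. Variations of the differences between circuits satisfy (21), whose rate does not depend on the load. Choosing $\beta$ below that rate makes $\mathcal K$ normally attracting in the whole network. ∎

## VII. Case Studies

Resistive lines with $R_{\rm net}<1/\sigma$ always satisfy (6), since $\operatorname{Re}z_{\rm osc}^{-1}\ge0$ on the imaginary axis. Theorem 2 thus applies to every circuit satisfying (A1)–(A3) when its lines have small enough resistance and no inductance.

### A. Dead-Zone Oscillators

In normalized units, let $z_{\rm osc}^{-1}=s+1/s+1/2$ and $z_{\rm net}=1$. Let $g$ be odd, with slope $-1$ on $[-1,1]$ and slope $1$ elsewhere. The left side of (6) equals $2/3$, and the zeros of $s+1/s-1/2$ have real part $1/4$. Also $y_{\rm lin}(\mathrm j)=-1$ and $h(\mathrm j)=2$. Any number of these second-order oscillators is therefore universal at $\omega=1$. By Corollary 2, a passive load can make their synchronized motion have arbitrarily many positive Lyapunov exponents.

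### B. Chua's Circuits

The standard schematic gives

$$z_{\rm osc}^{-1}=sC_{\rm a}+\Big(R+\frac{sL}{1+s^2LC_{\rm b}}\Big)^{-1}.$$

The parameters in [1] are $R=10/7\ \Omega$, $g'(0)=-0.8\ \mathrm S$, and $\sigma=0.8\ \mathrm S$. The function $z_{\rm osc}^{-1}+g'(0)$ is negative at $s=0$ and tends to $+\infty$ along the positive real axis, so (A3) holds. Theorem 2 applies for resistive lines with $R_{\rm net}<1.25\ \Omega$.

### C. The Van der Pol Oscillator

Let $z_{\rm osc}^{-1}=s+1/s$ and $g(v)=v^3-v$. The slope is unbounded, so (6) is unavailable. Behind a resistor $0<R_{\rm net}<1$, however, the short-circuit equilibrium is exponentially stable, and $y_{\rm lin}(\mathrm j)=1/(R_{\rm net}-1)<0$. The computation for $v_*=0$ above is local and shows that $y$ is not constant near zero. By Corollary 1, this one-port is universal at $\omega=1$.

## VIII. Concluding Remarks and Directions for Future Work

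Under condition (14), passivity and linearity of the load place no restriction on the envelope dynamics that a one-port can approximate. For the star networks of Theorem 2, the load can be used to program the synchronized dynamics without affecting synchronization. It also follows that any guarantee of almost global convergence to a stable limit cycle in these networks needs assumptions on the load beyond passivity.

The result has three limitations. The manifold attracts only locally, so other attractors may coexist with it. The prescribed dynamics is carried by sidebands that are small compared with the carrier. The construction also gives no useful bound on the order or quality factor of the load. Open problems include global attraction, regulation of large envelopes, and the smallest load order needed for a given behavior.

## Appendix

### A. Proof of Lemma 4

Choose a carrier phase $\theta_*$ at which the periodic response is off the breakpoints. On the section $\arg a_0=\theta_*$, the map over one period $2\pi/\omega$ is smooth in $(w,a,\Omega)$. It fixes $a_0$ and $\Omega$ and multiplies $a_n$ by $e^{2\pi\mathrm jn\cdot\Omega/\omega}$. The iterates of this base map and of its inverse have derivatives of polynomial growth.

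Over a small invariant neighborhood in the base, the period map uniformly contracts a ball in the $w$-space into itself, in a norm adapted to the monodromy matrix. By the $C^k$ section theorem [18, Ch. 3], applied to a high iterate for each $k$, it has a unique invariant graph, and this graph is smooth in $(a,\Omega)$. Transporting the graph by the flow gives the $C^1$ map $W$.

Equivariance of (12) follows by translating $\theta$. To prove smoothness, take $a$ on the section and substitute $\theta=(\omega t,\theta''+\Omega t)$, with $0\le t\le2\pi/\omega$ and $\theta''\in\mathbb T^m$. The integral over $t$ is an integral along one passage from the section to itself. It can be computed by appending a state to the differential equation, so it is smooth for the same reason as the period map. Integrating over $\theta''$ and using equivariance proves smoothness everywhere.

By equivariance, $I_0$ has no term linear in the sidebands. For $n\in S_+$, the phasor $I_n$ vanishes at $a_+=0$, and its only term linear in the sidebands is a multiple of $a_n$, since $S_+\cap(-S_+)=\varnothing$. This gives (13), with coefficients continuous in $\Omega$.

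At $\Omega=0$ the drive is a single sinusoid. Put $U(\theta')=\sum_{n\in S_+}a_ne^{\mathrm jn\cdot\theta'}$ and $a_0=r$. Then $I_n$ is the $n$th Fourier coefficient of $\mathcal N(r+U)$, where $\mathcal N(A)=y(|A|)A$. We have $\partial_A\mathcal N=p(|A|)$, and hence

$$\partial_A^2\mathcal N=\partial_A\partial_{\bar A}\mathcal N=\tfrac12p'(r)\quad\text{at }A=r.$$

The functions $\bar U$ and $\bar U^2$ have no Fourier coefficients in $S_+$. The linear term of $I_n$ is therefore $p(r)a_n$. Its quadratic term is $\frac12p'(r)$ times the $n$th coefficient of $\frac12(U+\bar U)^2$, which is $Q_n(a_+)$. ∎

### B. Proof of Lemma 5

Consider the open set

$$\mathcal U=\{z:\operatorname{Re}z>-\kappa/2,\ |z+K|>|K|\}.$$

It is a half-plane with a closed disc or a point removed, so it is connected. It contains $z_1=t\gamma$ for some $t>0$ with $|z_1|<\kappa/2$, and it contains every real number greater than $2|K|$.

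Join $z_1$ to such a number by a path in $\mathcal U$. Subdivide the path at points $z_1,\dots,z_L$, with consecutive points distinct. Put $z_0=0$ and $k_i=z_i-z_{i-1}$, and define

$$\chi_i(x)=(z_{i-1}+K+k_ix)(\bar z_{i-1}+\bar K+\bar k_ix)-|K|^2$$

for $1\le i\le L+1$, with $k_{L+1}=1$. These polynomials have the following properties.

- If the subdivision is fine enough, then for $2\le i\le L$ we have $|k_i|<\kappa/4$ and $\chi_i(x)\ne0$ for $|x|\le1$. Indeed, $|z+K|^2-|K|^2$ has a positive minimum on the path.
- The polynomial $\chi_1(x)=x(|z_1|^2x+2\operatorname{Re}(\bar Kz_1))$ vanishes in $\operatorname{Re}x\ge0$ only at $0$.
- The polynomial $\chi_{L+1}$ has no zero in $\operatorname{Re}x\ge0$, since both factors in its definition have real part greater than $|K|$ there.

For $\Lambda>1$, let

$$\psi_\Lambda(s)=\sum_{i=1}^{L+1}k_ix_i(s),\qquad x_i=\frac s{s+\Lambda^{i-1}}\ \ (i\le L),\qquad x_{L+1}=\frac s{\Lambda^L}.$$

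In the closed right half-plane, $\operatorname{Re}x_i\ge0$ for all $i$, and $|x_i|\le1$ for $i\le L$.

Suppose that property 2) or 3) fails at points $s_\Lambda\ne0$ along a sequence $\Lambda\to\infty$. Pass to a subsequence on which every $s_\Lambda/\Lambda^{i-1}$ converges in the Riemann sphere.

If $s_\Lambda\not\to0$, let $i$ be the largest index with a nonzero limit. Then $x_l\to1$ for $l<i$, $x_l\to0$ for $l>i$, and $x_i\to x\ne0$, where $x=\infty$ is possible only for $i=L+1$. It follows that $\liminf\operatorname{Re}\psi_\Lambda(s_\Lambda)\ge-3\kappa/4$. Also $\chi(s_\Lambda)$ tends to $\chi_i(x)\ne0$ or to infinity. This is a contradiction.

If $s_\Lambda\to0$, then $\psi_\Lambda(s_\Lambda)/s_\Lambda\to z_1$ and $\psi_\Lambda^\dagger(s_\Lambda)/s_\Lambda\to\bar z_1$. Hence $\psi_\Lambda(s_\Lambda)\to0$. Moreover, $\chi(s_\Lambda)/s_\Lambda\to2\operatorname{Re}(\bar Kz_1)>0$ when $K\ne0$, and $\chi(s_\Lambda)/s_\Lambda^2\to|z_1|^2$ when $K=0$. This is again a contradiction.

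Thus 2) and 3) hold for large $\Lambda$. They are unchanged when $s$ is replaced by $s/t$, and $\psi(s)=\psi_\Lambda(s/t)$ satisfies $\psi'(0)=\gamma+O(1/\Lambda)$. ∎
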